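# The worst-case rank of the hidden layer output matrix in extreme learning machines

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how much rank the hidden layer output matrix must lose when the hidden nodes are fixed before the samples are seen. Let the input dimension $d\ge3$ be fixed, and let $d_*=d-1$ for odd $d$ and $d_*=d-2$ for even $d$. For any $n$ continuous hidden nodes, some $n$ distinct samples make the rank fall short of $n$ by at least $(1-o(1))\sqrt{d_*n}$. For the extreme learning machine (ELM) with the error-function sigmoid, with probability one, no $n$ distinct samples make it fall short by more than $(1+o(1))\sqrt{dn}$. Random selection is therefore optimal up to the factor $\sqrt{d/d_*}$. Reselecting on the order of $\sqrt{dn}$ nodes is necessary and sufficient to guarantee a nonsingular matrix.

**Keywords** Feedforward neural networks · Extreme learning machine · Mairhuber–Curtis theorem · Configuration space · Algebraic independence

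## 1 Introduction

Single-hidden layer feedforward neural networks (SLFNs) with sigmoidal activation approximate continuous functions on compact sets [1, 2]. They also interpolate: $n$ suitably chosen hidden nodes fit any $n$ distinct samples [3], and fewer suffice for generic inputs when all weights are trained [4].

The extreme learning machine (ELM) of Huang et al. [5] draws the hidden nodes at random and trains only the output weights. Its justification is that, for each given sample set, the $n\times n$ hidden layer output matrix is nonsingular with probability one. Precise hypotheses and quantitative statements for given samples are discussed in [6, 7]. Wang et al. [8] and Chen et al. [9] were concerned that random selection can still produce a rank-deficient matrix. Their algorithms secure full rank by sorting the samples and computing every input weight and bias from them.

This leaves three questions. How much rank can a random hidden layer lose on unfavorable samples? Can a carefully designed fixed layer do better? How many nodes really have to be selected from the data?

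Some loss is unavoidable. Mairhuber [10] and Curtis [11] showed that $n\ge2$ continuous functions of $d\ge2$ variables have a singular interpolation matrix at some $n$ distinct points. The number of functions needed to avoid all loss is the subject of Borsuk's problem on $k$-regular maps [12]. Lower bounds were obtained by Cohen and Handel [13], Chisholm [14] and Blagojević et al. [15]. About $(d+1)n$ functions suffice [16], and they may be random analytic neurons [17]. These results concern the first linear dependence among the rows. Applied to disjoint groups of samples, they force a deficiency in a square matrix that stays bounded as $n\to\infty$.

Larger deficiencies are limited, for generic continuous maps, by the general position theorem on "economic" maps. Bogataya et al. [18] showed that this limit is attained on some open set of maps. That gives no lower bound for every map. General position also gives no upper bound for ELM, whose $n^2$ matrix entries are controlled by only $(d+1)n$ random numbers.

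This paper answers the three questions for $d\ge3$. Put

$$s=\left\lfloor\frac{d-1}{2}\right\rfloor,\qquad d_*=2s,\qquad \sigma(u)=\frac1{\sqrt\pi}\int_{-\infty}^{u}e^{-t^2}\,dt. \tag{1}$$

For fixed $d$ and $n$ random nodes with the sigmoidal activation $\sigma$, we prove that with probability one

$$(1-o(1))\sqrt{d_*n}\ \le\ \max_{X}\big(n-\operatorname{rank}H(X)\big)\ \le\ (1+o(1))\sqrt{dn}. \tag{2}$$

The maximum is over all sets of $n$ distinct points of $\mathbb R^d$, including those chosen after the weights are known. The lower bound holds for every continuous hidden layer, whatever its activation, weights or depth. Rectangular matrices are treated as well.

Section 2 proves the two bounds. Section 3 derives a modified ELM that reselects nearly the fewest possible nodes. Section 4 evaluates the lower bound at practical sizes, and Section 5 gives conclusions.

## 2 Theoretical deductions of the worst-case rank

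Let $X=(X_1,\ldots,X_n)$ be distinct points of $\mathbb R^d$ with targets $T=(t_1,\ldots,t_n)^T$. An SLFN with $N$ hidden nodes and output weights $\beta$ fits these samples when $H\beta=T$, where

$$H=H(X)=\big(\sigma(W_j\cdot X_i+b_j)\big)_{n\times N}. \tag{3}$$

ELM draws the parameters $\theta_j=(W_j,b_j)\in\mathbb R^{d+1}$ from a distribution with a density and takes $\beta=H^\dagger T$, where $H^\dagger$ is the Moore–Penrose inverse.

The lower bound holds in a wider setting. Let $\Omega\subset\mathbb R^d$ have nonempty interior. A *continuous hidden layer* on $\Omega$ is a continuous map $X\mapsto H(X)\in\mathbb R^{n\times N}$, defined on $n$-tuples of distinct points of $\Omega$, such that permuting the samples permutes the rows in the same way. Any fixed continuous functions $\varphi_1,\ldots,\varphi_N$ give an example, namely $H(X)=(\varphi_j(X_i))$. The *worst-case rank* of the layer is

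$$R_*=\min_X\operatorname{rank}H(X).$$

### 2.1 The loss that no continuous hidden layer avoids

Let $d\ge3$, let $p$ be an odd prime, and let $F$ be the space of ordered $p$-tuples of distinct points of $\mathbb R^d$. The group $\mathbb Z/p$ acts freely on $F$ by cyclic shifts. We use the theorem of Cohen [19], in the form of [20, Theorem 6.1], that

$$H^i(B(\mathbb Z/p);\mathbb F_p)\longrightarrow H^i(F/(\mathbb Z/p);\mathbb F_p)$$

is injective for $i\le(d-1)(p-1)$. If $\Lambda$ is the complex line bundle over $F/(\mathbb Z/p)$ associated with a nontrivial character, it follows that

$$v^s\ne0,\qquad\text{where } v=c_1(\Lambda)^{p-1}\bmod p. \tag{4}$$

**Lemma 2.1** *Let $m,h\ge1$ and $mp\le n$. Consider the polynomial over $\mathbb F_p$*

$$Q=\prod_{1\le k<l\le h}(z_l^2-z_k^2)\ \prod_{k=1}^h\Big(z_k^{\,n+1-m(p-1)}\prod_{i=1}^m(z_k^{p-1}-v_i)\Big). \tag{5}$$

*Suppose that $Q$ contains, with nonzero coefficient, a monomial of degree at most $N-1$ in each $z_k$ and at most $s$ in each $v_i$. Then every continuous hidden layer has $R_*\le N-2h$.*

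*Proof* Choose $m$ disjoint open balls in $\Omega$ and fix $n-mp$ samples outside them. Let $p$ distinct samples move in each ball. These configurations form a copy of $F^m$. Let $B$ be its quotient by $(\mathbb Z/p)^m$.

The action of this group on the row indices defines a complex vector bundle $\xi$ of rank $n$ over $B$. Decomposing each regular representation into characters gives

$$\xi\cong\mathbb C^{\,n-mp}\oplus\bigoplus_{i=1}^m\bigoplus_{a=0}^{p-1}\Lambda_i^{\otimes a},$$

where $\Lambda_i$ is pulled back from the $i$th factor. Since permuting samples permutes rows, $H$ defines a bundle map from the trivial bundle $\mathbb C^N$ to $\xi$.

Work on $B\times(\mathbb{CP}^{N-1})^h$. Let $\gamma_k$ be the tautological line bundle of the $k$th projective factor. Put $z_k=c_1(\gamma_k^*)$ and $v_i=c_1(\Lambda_i)^{p-1}$, reduced modulo $p$. For nonzero vectors $\zeta_k\in\gamma_k$, consider the equations

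$$H\zeta_k=0,\qquad \zeta_k^T\zeta_l=0\ \ (k\le l),\qquad \bar\zeta_k^{\,T}\zeta_l=0\ \ (k<l). \tag{6}$$

Their left sides are continuous sections of $\gamma_k^*\otimes\xi$, $\gamma_k^*\otimes\gamma_l^*$ and $\bar\gamma_k^*\otimes\gamma_l^*$, respectively. Since $\prod_{a\in\mathbb F_p}(z+au)=z^p-u^{p-1}z$, the top Chern classes of these bundles are, modulo $p$,

$$z_k^{\,n-m(p-1)}\prod_{i=1}^m(z_k^{p-1}-v_i),\qquad z_k+z_l,\qquad z_l-z_k.$$

The Euler class of their direct sum is therefore $2^hQ$.

By the Künneth formula, distinct monomials in the $z_k$ and $v_i$ that are nonzero in cohomology are linearly independent. The monomial in the hypothesis is nonzero by (4). Hence the Euler class is nonzero, and (6) has a solution.

The last two groups of equations say that the $2h$ real vectors $\operatorname{Re}\zeta_k,\operatorname{Im}\zeta_k$ are nonzero and mutually orthogonal. As $H$ is real, they all lie in its kernel. □

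**Theorem 2.1** *Let $d\ge3$ and $0\le R<\min\{n,N\}$, and put $q=n-R$, $r=N-R$. Suppose that an odd prime $p>\max\{q,r\}$ satisfies*

$$p\left\lceil\frac{\min\{q,r\}}{d_*}\right\rceil\le n. \tag{7}$$

*Then every continuous hidden layer has $R_*\le R$.*

*Proof* If $r$ is odd, append a zero column to $H$. This changes no rank, and it preserves the hypotheses because $p-1$ and $d_*$ are even. So assume $r=2h$. Put

$$\mu=\min\{\lceil q/2\rceil,h\},\qquad m=\lceil\mu/s\rceil.$$

Then $mp\le n$ by (7).

Let $e_j$ be the $j$th elementary symmetric polynomial in $v_1,\ldots,v_m$. Expanding the Vandermonde product in (5) gives

$$Q=\sum_{\pi\in S_h}\ \sum_{0\le j_1,\ldots,j_h\le m}\operatorname{sgn}(\pi)\prod_{k=1}^h(-1)^{j_k}e_{j_k}\,z_k^{\,n-1+2\pi(k)-j_k(p-1)}. \tag{8}$$

Set $\varepsilon_k=0$ for $k\le h-\mu$ and $\varepsilon_k=1$ otherwise. We extract the coefficient of $\prod_kz_k^{\alpha_k}$, where

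$$\alpha_k=n-1+2k-\varepsilon_k(p-1).$$

Since $|2\pi(k)-2k|<2h\le p-1$, only $\pi=\mathrm{id}$ and $j_k=\varepsilon_k$ contribute. The coefficient is thus $\pm(v_1+\cdots+v_m)^\mu$. As $\mu\le sm$, it contains a monomial of degree at most $s$ in each $v_i$. The corresponding multinomial coefficient is nonzero modulo $p$, because $\mu<p$.

It remains to check that $\alpha_k\le N-1=n-1+2h-q$. If $\varepsilon_k=1$, this follows from $p-1\ge q$. If $\varepsilon_k=0$, then $\mu<h$, so $2\mu\ge q$ and $2k\le2h-q$. Lemma 2.1 now gives $R_*\le N-2h=R$. □

*Remark 1* The bundle $\xi$ has been used for $k$-regular maps since [13], and its Chern classes modulo $p$ were used in [15]. Lemma 2.1 is a degeneracy locus computation of Thom–Porteous type [21]. The square root in (2) comes from using many groups of samples, with the prime $p$ as large as the desired deficiency.

*Remark 2* Theorem 2.1 also applies when the weights and biases are computed from the samples, provided that they depend continuously on the samples and not on their order. The selection in [9] escapes the theorem because lexicographic sorting is discontinuous.

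### 2.2 Algebraic independence of the hidden outputs

From now on $\sigma$ is the function in (1). Let $O\subset\mathbb R^P$ be open and connected. Let $K$ be the field of fractions of the ring of complex-valued real-analytic functions on $O$. Transcendence degrees are taken over $\mathbb C$ unless another base is indicated.

Let $\delta:K\to\Omega_{K/\mathbb C}$ be the universal derivation into the $K$-vector space of Kähler differentials. We write $\delta$ also for its exterior derivative. Two standard facts are needed.

(a) The differentials $\delta f_1,\ldots,\delta f_k$ are linearly independent over $K$ exactly when $f_1,\ldots,f_k$ are algebraically independent over $\mathbb C$.

(b) Let $c_1,\ldots,c_k\in\mathbb C$ be linearly independent over $\mathbb Q$, and let $f_l\in K^\times$, $f\in K$. If $\sum_lc_l\,\delta f_l/f_l+\delta f=0$, then every $f_l$ is constant (Ax [22]; Rosenlicht [23]).

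**Lemma 2.2** *Let $L_0\subset K$ be a finitely generated extension of $\mathbb C$ containing the $P$ coordinate functions. Let $u_1,\ldots,u_M\in L_0$ be nonconstant real-valued analytic functions with distinct squares. Then*

$$\operatorname{trdeg}L_0\big(\sigma(u_1),\ldots,\sigma(u_M)\big)\ge P+M. \tag{9}$$

*Proof* Put $y_a=\sigma(u_a)$ and $E_a=\pi^{-1/2}e^{-u_a^2}$, and define

$$\eta_a=\frac{\delta E_a}{E_a}+\delta(u_a^2),\qquad \omega_a=\delta y_a-E_a\,\delta u_a-y_a\eta_a.$$

Direct calculation gives

$$\delta\eta_a=0,\qquad \delta\omega_a=\eta_a\wedge\omega_a. \tag{10}$$

Each partial derivative $D$ on $O$ defines a $K$-linear contraction $\iota_D$ with $\iota_D(\delta f)=Df$. By the chain rule, $\iota_D\eta_a=\iota_D\omega_a=0$.

Consider a minimal $K$-linear relation $\sum f_l\phi_l=0$ among some of these forms, normalized so that one coefficient is $1$. Applying $\delta$ and then $\iota_D$, and using (10), gives $\sum(Df_l)\phi_l=0$. Minimality forces $Df_l=0$ for every $D$. So such a relation has constant coefficients.

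Renumber so that $u_1^2,\ldots,u_k^2$ form a basis of the $\mathbb Q$-span of all the $u_a^2$ modulo constants. A positive power of each $E_a$ is then a constant times a Laurent monomial in $E_1,\ldots,E_k$. Thus $\eta_a$ is the same rational combination of $\eta_1,\ldots,\eta_k$ as $u_a^2$ is of $u_1^2,\ldots,u_k^2$ modulo constants.

The forms $\eta_1,\ldots,\eta_k$ are independent over $K$. To see this, take a relation $\sum_{a\le k}c_a\eta_a=0$ with constant coefficients. Write $c_a=\sum_ln_{al}\kappa_l$, with integers $n_{al}$ and with $\kappa_l$ independent over $\mathbb Q$. By (b), each $\prod_aE_a^{n_{al}}$ is constant, so all $n_{al}$ vanish. In particular, every $\eta_a$ is nonzero, and $\eta_a=\eta_{a'}$ exactly when $u_a^2-u_{a'}^2$ is constant.

We claim that

$$\eta_1,\ldots,\eta_k,\ \omega_1,\ldots,\omega_M\quad\text{are independent over }K. \tag{11}$$

Otherwise, take a minimal set $I$ such that $\eta_1,\ldots,\eta_k$ and the $\omega_a$, $a\in I$, are dependent. Then

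$$\sum_{a\in I}c_a\omega_a=\eta, \tag{12}$$

where $c_a\in\mathbb C\setminus\{0\}$ and $\eta$ is a constant combination of $\eta_1,\ldots,\eta_k$. Fix $a_0\in I$. Apply $\delta$ to (12) and subtract the wedge product of $\eta_{a_0}$ with (12). This gives

$$\sum_{a\in I\setminus\{a_0\}}c_a(\eta_a-\eta_{a_0})\wedge\omega_a+\eta_{a_0}\wedge\eta=0.$$

The forms $\eta_1,\ldots,\eta_k$ and $\omega_a$, $a\in I\setminus\{a_0\}$, are independent. Therefore $\eta_a=\eta_{a_0}$ for all $a\in I$, and $\eta=c\,\eta_{a_0}$ for some $c\in\mathbb C$.

Write $u=u_{a_0}$ and $t=u^2$. For $a\in I$ we now have $u_a^2=t+\lambda_a$, with distinct constants $\lambda_a$. Set

$$f=\frac{c+\sum_{a\in I}c_ay_a}{E_{a_0}}.$$

Relation (12) becomes

$$\delta f=\Big(f+\sum_{a\in I}\frac{c_ae^{-\lambda_a}}{2u_a}\Big)\delta t.$$

By (a), $f$ is algebraic over $\mathbb C(t)$. In the algebraic closure of $\mathbb C(t)$, with the derivation $d/dt$, it satisfies

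$$f'-f=\sum_{a\in I}\frac{c_ae^{-\lambda_a}}{2u_a}. \tag{13}$$

The polynomials $t+\lambda_a$ are multiplicatively independent modulo squares. Hence some automorphism over $\mathbb C(t)$ sends $u$ to $-u$ and fixes the other $u_a$, $a\in I$. Automorphisms over $\mathbb C(t)$ commute with $d/dt$. Subtracting from (13) its conjugate gives an algebraic function $G$ with $G'-G=c_{a_0}/u$.

The equation $G'=G$ has no nonzero algebraic solution, so this $G$ is unique. It is therefore fixed by every automorphism over $\mathbb C(u)$. Thus $G\in\mathbb C(u)$ and

$$\frac{dG}{du}-2uG=2c_{a_0}\ne0.$$

A finite pole of $G$ would give a pole on the left. A nonzero polynomial $G$ would give positive degree on the left, and $G=0$ is also impossible. This proves (11).

Finally, let $L=L_0(E_1,\ldots,E_M,y_1,\ldots,y_M)$. The $K$-span of $\delta L$ has dimension $\operatorname{trdeg}L$. The $P$ contractions $\iota_D$ are independent on this span, because $L$ contains the coordinates. Their common kernel contains the forms (11). Hence

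$$P+k+M\le\operatorname{trdeg}L\le k+\operatorname{trdeg}L_0(y_1,\ldots,y_M),$$

which is (9). □

*Remark 3* The proof follows Ax's method for the exponential function [22]. The use of the structure equations (10) is in the spirit of Blázquez-Sanz et al. [24].

### 2.3 Coincidences among the inputs of the hidden nodes

Lemma 2.2 counts distinct squares. Samples that depend on the weights can make some of the values $W_j\cdot X_i+b_j$ agree up to sign, so these coincidences must be bounded.

Suppose that the coordinates of $\theta_1,\ldots,\theta_N\in K^{d+1}$ are algebraically independent over $\mathbb C$. Let $X_1,\ldots,X_n\in K^d$ be distinct, and put

$$u_{ij}=W_j\cdot X_i+b_j=\theta_j\cdot(X_i,1).$$

Two different positions $(i,j)$ and $(i',j')$ are *linked* if $u_{ij}=\pm u_{i'j'}$. For a set $S$ of rows and $i\in S$, let $\tau_S(i)$ be the number of positions in row $i$ that are linked to a position in a row of $S$, possibly row $i$ itself.

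**Lemma 2.3** *For each $d$ there is a function $\Delta_0(n)=o(\sqrt n)$, depending only on $d$ and $n$, such that every nonempty set $S$ of rows contains a row $i$ with $\tau_S(i)\le\Delta_0(n)$.*

*Proof* **Step 1: few samples constrain few columns.** Let $Z$ be a set of rows. Call column $k$ *$\gamma$-constrained by $Z$* if there is a set $\Gamma$ of at most $\gamma$ other columns such that the coordinates of $\theta_k$ are algebraically dependent over

$$\mathcal F=\mathbb C\big(X_z\ (z\in Z),\ \theta_j\ (j\in\Gamma)\big).$$

The number $A$ of such columns satisfies

$$A\le(\gamma+1)\,d\,|Z|. \tag{14}$$

Indeed, in a random ordering of the columns, a constrained column follows all of its set $\Gamma$ with probability at least $1/(\gamma+1)$. Choose an ordering in which at least $A/(\gamma+1)$ of them do so. Adjoin to $\mathbb C$ the $X_z$, and then the $\theta_j$ in this order. The resulting transcendence degree is at most $d|Z|+(d+1)N-A/(\gamma+1)$. It is also at least $(d+1)N$, which proves (14).

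Suppose that $(i,k)$ is linked to $(i',j')$. Then

$$\theta_k\cdot(X_i,1)=\pm\,\theta_{j'}\cdot(X_{i'},1). \tag{15}$$

This is a nontrivial affine equation for $\theta_k$ over the field generated by $X_i$, $X_{i'}$ and, if $j'\ne k$, $\theta_{j'}$. When $j'=k$, it is nontrivial because $i\ne i'$ and so $(X_i,1)\ne\pm(X_{i'},1)$. Thus $k$ is $1$-constrained by $\{i,i'\}$. By (14), at most $4d$ positions of one row are linked to any given row.

**Step 2: constraints propagate along links.** Put $g=2d+1$. Give the rows of $Z$ height $0$. A row has height at most $a+1$ if it has height at most $a$, or if $g$ of its positions are linked to rows of height at most $a$. Put $\gamma=4(g+g^2)+1$. We claim that if $(i,k)$ is linked to $(i',j')$ and both rows have height at most $2$, then $k$ is $\gamma$-constrained by $Z$.

The height of each of the two rows is witnessed by at most $g+g^2$ links. Let $\Gamma$ consist of the columns other than $k$ that occur in these links or equal $j'$. Suppose that the coordinates of $\theta_k$ are independent over the corresponding field $\mathcal F$. We show by induction on height that every row involved has its sample in $\mathcal F^d$.

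Consider such a row $e\notin Z$. At least $2d$ of its $g$ links start in distinct columns $j\ne k$. They read

$$W_j\cdot X_e+b_j=\pm\,\theta_{k_j}\cdot(X_{e_j},1),\qquad X_{e_j}\in\mathcal F^d. \tag{16}$$

Suppose that $k_j=k$ for $d+1$ of them. Choose a nontrivial relation $\sum\alpha_jW_j=0$ among those $d+1$ vectors, with coefficients in the field generated by their coordinates. Then (16) gives $\sum\alpha_jb_j=\theta_k\cdot Y$ for some $Y\in\mathcal F^{d+1}$. The left side lies in $\mathcal F$, and it is nonzero because the biases are algebraically independent over the weights. This contradicts the independence of $\theta_k$.

So at least $d$ of the equations (16) have $k_j\ne k$. Any $d$ of the $W_j$ are linearly independent, and therefore $X_e\in\mathcal F^d$. This completes the induction. Now (15) contradicts the independence of $\theta_k$, and the claim follows.

**Step 3: a first bound.** Let $\tau=\min_{i\in S}\tau_S(i)$, assume $\tau\ge1$, and put $\ell=\lceil\tau/(4d)\rceil$. By Step 1, each $i\in S$ has a set $\mathcal N(i)\subset S$ of $\ell$ distinct rows, linked to $\ell$ distinct positions of row $i$.

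Put each row of $S$ into $Z$ independently with probability $\rho$. Suppose that each row of $S$ then has height at most $2$ with probability at least $3/4$. At least $\tau$ columns contain a link within $S$. By Step 2, each of them is $\gamma$-constrained with probability at least $1/2$. Taking expectations in (14) gives

$$\tau\le2(\gamma+1)\,d\,\rho\,|S|. \tag{17}$$

If $\ell\ge4g$, take $\rho=4g/\ell$. Chebyshev's inequality shows that $|\mathcal N(i)\cap Z|\ge g$ with probability at least $3/4$, so (17) applies. If $\ell<4g$, then $\tau<16dg$. In both cases

$$\min_{i\in S}\tau_S(i)\le C\sqrt{|S|}, \tag{18}$$

where $C$ depends only on $d$.

It follows that every set $S'$ of rows satisfies

$$\sum_{i\in S'}\tau_{S'}(i)\le2C|S'|^{3/2}. \tag{19}$$

To see this, subtract the number of distinct squares $u_{ij}^2$, $i\in S'$, from $N|S'|$. Deleting row $i$ lowers this difference by at most $\tau_{S'}(i)$. Repeated use of (18) bounds the difference by $C|S'|^{3/2}$. The number of linked positions is at most twice the difference.

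**Step 4: improving the bound.** Return to $S$. Fix $\varepsilon\in(0,1)$ and take $\rho=\varepsilon/\ell$. Given $i\in S$, select rows $i_1,i_2,\ldots$ from $\mathcal N(i)$ for as long as possible, subject to

$$|V_a|\ge\ell/2,\qquad V_a=\mathcal N(i_a)\setminus\bigcup_{a'<a}\mathcal N(i_{a'}).$$

Suppose that the process stops after $h$ rows. Every row $e\in\mathcal N(i)$ then has at least half of $\mathcal N(e)$ in $\bigcup_{a\le h}\mathcal N(i_a)$. This union together with $\mathcal N(i)$ has at most $(h+1)\ell$ rows and at least $\ell^2/2$ linked positions. By (19),

$$\ell^2/2\le2C\big((h+1)\ell\big)^{3/2}.$$

Hence $h\to\infty$ as $\ell\to\infty$, at a rate depending only on $d$.

The sets $V_a$ are disjoint, so the events $|V_a\cap Z|\ge g$ are independent. Each has probability at least

$$\Pr\big(\operatorname{Bin}(\lceil\ell/2\rceil,\varepsilon/\ell)\ge g\big),$$

which has a positive limit as $\ell\to\infty$. Consequently, for $\ell\ge\ell_0(d,\varepsilon)$, at least $g$ of the rows $i_a$ have height at most $1$ with probability at least $3/4$. In that event $i$ has height at most $2$.

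Thus (17) applies whenever $\ell\ge\ell_0(d,\varepsilon)$. Using $\tau\le4d\ell$ and $|S|\le n$, we obtain in all cases

$$\tau\le\max\Big\{4d\,\ell_0(d,\varepsilon),\ d\sqrt{8(\gamma+1)\varepsilon n}\Big\}.$$

The infimum of the right side over $\varepsilon$ is $o(\sqrt n)$, and we take it as $\Delta_0(n)$. □

*Remark 4* Coincidences among projections in generic directions were studied for planar point sets by Matoušek et al. [25]. Counting what a small random subset determines is an idea used by Katz and Trevisan [26] for locally decodable codes.

### 2.4 The rank of a random hidden layer on all sample sets

**Theorem 2.2** *For each $d\ge1$ there is a nonnegative function $\Delta(n)=o(\sqrt n)$ with the following property. For all $n,N$ and Lebesgue almost every $\Theta=(\theta_1,\ldots,\theta_N)$, the matrix (3) satisfies*

$$\big(n-\operatorname{rank}H(X)\big)\big(N-\operatorname{rank}H(X)-\Delta(n)\big)\le dn \tag{20}$$

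*simultaneously for all sets $X$ of $n$ distinct points of $\mathbb R^d$.*

*Proof* Put $\Delta=\Delta_0(n)+d$ and $P=(d+1)N$. Fix $R\ge0$ such that $q=n-R>0$ and $r=N-R>\Delta$. Suppose that the parameters admitting a sample set of rank at most $R$ do not form a null set. It suffices to prove $q(r-\Delta)\le dn$, since there are only finitely many $R$.

The pairs $(X,\Theta)$ with distinct samples and rank at most $R$ form a real-analytic subset of an open set. Such a set is a countable union of analytic submanifolds [27]. By Sard's theorem, the projection to $\Theta$ is a submersion at some point of one of them. Hence there are a connected open set $O\subset\mathbb R^P$ and an analytic map $\Theta\mapsto X(\Theta)$ on $O$, with distinct samples and rank at most $R$ throughout.

Regard the $X_i$ as elements of $K^d$, and put $L_0=\mathbb C(\Theta,X)$. Then

$$\operatorname{trdeg}L_0\le P+dn, \tag{21}$$

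and $H$ has rank at most $R$ over $K$.

Apply Lemma 2.3 repeatedly, choosing the last row first. This orders the rows so that at most $\Delta_0(n)$ positions of row $i$ are linked to rows $1,\ldots,i$. Moreover, each row has at most $d$ constant entries $u_{ij}$. Otherwise $d+1$ biases would lie in $\mathbb C(W_1,\ldots,W_N,X_i)$, which has transcendence degree at most $d$ over $\mathbb C(W_1,\ldots,W_N)$.

Let $M_i$ be the number of distinct nonconstant squares $u_{ij}^2$ that first occur in row $i$, and put $M=\sum_iM_i$. We have shown that $M_i\ge N-\Delta$.

Let $L_i$ be generated over $L_0$ by the first $i$ rows of $H$. Since $\sigma(-u)=1-\sigma(u)$,

$$\operatorname{trdeg}(L_i/L_{i-1})\le M_i. \tag{22}$$

At least $q$ rows are linear combinations of earlier rows. Such a row lies in a subspace of dimension at most $R$ defined over $L_{i-1}$. For these rows, (22) improves to

$$\operatorname{trdeg}(L_i/L_{i-1})\le R=N-r\le M_i-(r-\Delta). \tag{23}$$

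Lemma 2.2 and (21)–(23) now give

$$P+M\le\operatorname{trdeg}L_n\le P+dn+M-q(r-\Delta).$$

Therefore $q(r-\Delta)\le dn$. □

*Remark 5* Theorem 2.2 also holds for the GELU activation $u\,\sigma(u/\sqrt2)$. After rescaling the parameters, its rows generate the same fields $L_i$, so the proof is unchanged.

Theorems 2.1 and 2.2 combine into the following law.

**Corollary 2.1** *Fix $d\ge3$, and let $n\to\infty$ with $0\le N-n=o(n)$. Every continuous hidden layer satisfies*

$$(n-R_*)(N-R_*)\ge(d_*-o(1))\,n.$$

*With probability one, ELM with activation $\sigma$ satisfies*

$$(n-R_*)(N-R_*)\le(d+o(1))\,n.$$

*The terms $o(1)$ do not depend on the layer. For $N=n$ these inequalities give (2).*

*Proof* For the first inequality we may assume $R_*\ge1$. Put $q=n-R_*+1$ and $r=N-R_*+1$, so that $q\le r=q+o(n)$. Let $p$ be the least odd prime above $r$. Since no sample set has rank at most $R_*-1$, Theorem 2.1 gives

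$$p\lceil q/d_*\rceil>n.$$

Bertrand's postulate gives $p\le2r+1$, so $q\to\infty$. By the prime number theorem $p=(1+o(1))r$, and the first inequality follows.

For the second, put $q=n-R_*$ and $r=N-R_*$. From $q\le r$ and (20) we get $q(q-\Delta)\le dn$, so $q\le\sqrt{dn}+\Delta$. Hence $qr\le dn+q\Delta=(d+o(1))n$. □

## 3 A modified ELM that reselects few nodes

For any $n$ distinct samples and any bounded sigmoidal activation, Chen et al. [9, Theorem 2.1] construct $n$ hidden nodes whose output matrix is nonsingular. By Sect. 2, only a vanishing fraction of these nodes is ever needed.

**Algorithm of Modified ELM:** Given $n$ distinct samples, their targets $T$, and the activation $\sigma$.

Step 1: Take $n$ random hidden nodes. They may be drawn once, before any samples are seen.

Step 2: Calculate $H$ and keep a maximal linearly independent set of its columns. Let $q$ be the number of discarded columns.

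Step 3: If $q>0$, form the nonsingular matrix of [9]. Choose $q$ of its columns that complete the kept columns to a basis of $\mathbb R^n$, and add the corresponding nodes.

Step 4: With the new matrix $\widetilde H$, calculate $\beta=\widetilde H^{-1}T$.

**Theorem 3.1** *Fix $d\ge3$. The algorithm fits every training set of $n$ distinct samples exactly. With probability one over Step 1, it replaces at most $(1+o(1))\sqrt{dn}$ nodes on every such training set. Any procedure that starts from a continuous hidden layer of $n$ nodes, and makes its matrix nonsingular by replacing nodes, must replace at least $(1-o(1))\sqrt{d_*n}$ of them on some training set.*

*Proof* Step 3 is possible because the columns of a nonsingular matrix span $\mathbb R^n$. The number of replaced nodes is $n-\operatorname{rank}H(X)$, which is bounded by Corollary 2.1. Conversely, replacing one column raises the rank by at most one. Any procedure must therefore replace at least $n-R_*$ nodes on a sample set attaining $R_*$, and Corollary 2.1 applies again. □

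## 4 Numerical values of the lower bound

Theorem 2.1 involves no asymptotics. Table 1 evaluates it for $N=n$ at the sample sizes and dimensions of the four real-world benchmarks in [9]. Each row is verified by substituting $p$ and $q=r$ in (7). The values describe the worst sample set of the given size and are not measurements on the benchmark data. The last column is only the leading term of the upper bound.

**Table 1** Rank deficiency forced on every continuous hidden layer

| $n$ | $d$ | Prime $p$ | Deficiency at least $q$ | $\sqrt{dn}$ |
|---|---|---|---|---|
| 76 | 10 | 23 | 22 | 27.6 |
| 160 | 9 | 37 | 32 | 37.9 |
| 378 | 14 | 61 | 60 | 72.7 |
| 576 | 8 | 59 | 54 | 67.9 |

## 5 Conclusions

In dimension $d\ge3$, the singularity guaranteed by the Mairhuber–Curtis theorem strengthens to a rank deficiency of order $\sqrt{dn}$. No continuous hidden layer avoids it. The unmodified ELM with the error-function sigmoid attains the least possible worst-case deficiency up to the asymptotic factor $\sqrt{d/d_*}$. Selecting nodes from the samples, as in [8, 9], is therefore necessary to guarantee a nonsingular matrix, but only on the order of $\sqrt{dn}$ nodes need it.

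The results concern exact rank and give no estimate of condition numbers. The lower bound covers the logistic sigmoid, but the upper bound has not been proved for it, since its algebraic addition formula makes Lemma 2.2 false. The exact constant between $d_*$ and $d$ remains open, as does the least possible worst-case deficiency for $d=2$.

## References

1. Cybenko G (1989) Approximation by superpositions of a sigmoidal function. Math Control Signals Syst 2:303–314
2. Hornik K (1991) Approximation capabilities of multilayer feedforward networks. Neural Netw 4:251–257
3. Huang GB, Babri HA (1998) Upper bounds on the number of hidden neurons in feedforward networks with arbitrary bounded nonlinear activation functions. IEEE Trans Neural Netw 9:224–229
4. Madden L, Thrampoulidis C (2023) Memory capacity of two layer neural networks with smooth activations. arXiv:2308.02001
5. Huang GB, Zhu QY, Siew CK (2006) Extreme learning machine: theory and applications. Neurocomputing 70:489–501
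6. Holzmüller D (2020) On the universality of the double descent peak in ridgeless regression. arXiv:2010.01851
7. Becchetti L, Russo M, Skorupinski R (2026) Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855
8. Wang YG, Cao FL, Yuan YB (2011) A study on effectiveness of extreme learning machine. Neurocomputing 74:2483–2490
9. Chen ZX, Zhu HY, Wang YG (2013) A modified extreme learning machine with sigmoidal activation functions. Neural Comput Appl 22:541–550
10. Mairhuber JC (1956) On Haar's theorem concerning Chebychev approximation problems having unique solutions. Proc Am Math Soc 7:609–615
11. Curtis PC (1959) $n$-parameter families and best approximation. Pac J Math 9:1013–1027
12. Borsuk K (1957) On the $k$-independent subsets of the Euclidean space and of the Hilbert space. Bull Acad Polon Sci Cl III 5:351–356
13. Cohen FR, Handel D (1978) $k$-regular embeddings of the plane. Proc Am Math Soc 72:201–204
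14. Chisholm ME (1979) $k$-regular mappings of $2^n$-dimensional Euclidean space. Proc Am Math Soc 74:187–190
15. Blagojević PVM, Cohen FR, Lück W, Ziegler GM (2016) On complex highly regular embeddings and the extended Vassiliev conjecture. Int Math Res Not. arXiv:1410.6052
16. Buczyński J, Januszkiewicz T, Jelisiejew J, Michałek M (2019) Constructions of $k$-regular maps using finite local schemes. J Eur Math Soc 21:1775–1808
17. Amir T, Gortler SJ, Avni I, Ravina R, Dym N (2023) Neural injective functions for multisets, measures and graphs via a finite witness theorem. In: Advances in neural information processing systems 36
18. Bogataya SI, Bogatyi SA, Kudryavtseva EA (2012) An inverse theorem on 'economic' maps. Sb Math 203:554–568
19. Cohen FR (1976) The homology of $C_{n+1}$-spaces, $n\ge0$. In: The homology of iterated loop spaces. Lecture notes in mathematics, vol 533. Springer, Berlin, pp 207–351
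20. Blagojević PVM, Lück W, Ziegler GM (2015) Equivariant topology of configuration spaces. J Topol 8:414–456
21. Porteous IR (1971) Simple singularities of maps. In: Proceedings of Liverpool singularities symposium I. Lecture notes in mathematics, vol 192. Springer, Berlin, pp 286–307
22. Ax J (1971) On Schanuel's conjectures. Ann Math 93:252–268
23. Rosenlicht M (1976) On Liouville's theory of elementary functions. Pac J Math 65:485–492
24. Blázquez-Sanz D, Casale G, Freitag J, Nagloo J (2021) A differential approach to Ax–Schanuel, I. arXiv:2102.03384
25. Matoušek J, Přívětivý A, Škovroň P (2008) How many points can be reconstructed from $k$ projections? SIAM J Discrete Math 22:1605–1623
26. Katz J, Trevisan L (2000) On the efficiency of local decoding procedures for error-correcting codes. In: Proceedings of the 32nd ACM symposium on theory of computing, pp 80–86
27. Bierstone E, Milman PD (1988) Semianalytic and subanalytic sets. Publ Math IHÉS 67:5–42
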